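# Step-Size Limits of Block-wise Incremental Gradient via System Theory: the Core Delay of the Refresh Table

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Block-wise Incremental Gradient with Averaging (BIG-A) method stores one gradient block for each block $b$ and cost component $s$, and each pair $(b,s)$ has its own refresh deadline $T_{b,s}$. In this paper, we determine how the largest safe step size depends on the whole table $T$. Up to universal constants, it equals $1/(M(1+\Theta(T)))$. Here $M$ is an aggregate smoothness constant, and $\Theta(T)$ is the largest $\theta$ such that all rows and columns of some submatrix of $T$ have Euclidean norm at least $\theta$. Below this limit, a small-gain argument gives convergence on nonconvex problems. Above it, for every table, we construct a least-squares problem and a periodic schedule on which BIG-A diverges. Thus the limit depends on where the slow entries are placed: rearranging the same deadlines can change it by an unbounded factor.**

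## I. Introduction

Many learning tasks lead to problems of the form

$$\min_{x\in\mathbb R^n} f(x):=\sum_{s=1}^S f_s(x), \tag{1}$$

where both $S$ and $n$ are large. For this setting, Carnevale, Notarnicola and Notarstefano [1] introduced BIG-A, which splits $x$ into $B$ blocks and keeps a $B\times S$ array of stale gradient blocks. They assume that entry $(b,s)$ is refreshed within a deadline $T_{b,s}$, and they state convergence for step sizes below an unspecified $\bar\gamma$. Since the deadlines carry two indices, they form a matrix. We ask: *which feature of this matrix determines $\bar\gamma$?*

The related literature falls into three groups: (i) methods whose delays carry one index, (ii) methods that are both block-wise and incremental, and (iii) Schur multipliers.

For $B=1$, BIG-A is the incremental aggregated gradient method [2]–[4]. Step sizes of order $1/(\tau\sum_sL_s)$ are known to suffice, where $\tau$ is the maximum delay and $f_s$ is $L_s$-smooth [5], [6]. The case $S=1$ is close to partially asynchronous block iterations [7]. For other algorithms, the maximum delay has been replaced by the average delay [8] or by local delays on a network [9]. Methods that sample both blocks and components are studied in [10]–[12], under sampling rules chosen by the designer. None of these works gives a step-size limit for a two-index table of deadlines.

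Our tools come from the third group. Results of Varopoulos [13], Lust-Piquard [14], and Davidson and Donsig [15] show that all matrices dominated entrywise by $T$ are bounded Schur multipliers exactly when $T$ splits into a part with bounded rows and a part with bounded columns. Both this splitting and the use of contractions with large prescribed entries are ideas from those works.

In this paper, we show that the same structure governs the stability of BIG-A. We prove matching sufficient and necessary step-size conditions for *every* table and all block sizes. Sufficiency follows from the input-output gain of the fast subsystem. Necessity follows by arranging stale entries so that they push the slow subsystem uphill.

As a side contribution, we treat a wider class of costs, which includes all sums of convex components whose total is $M$-smooth. There the answer is unchanged for blocks of bounded size. For arbitrary blocks, we determine it up to a factor $\log\log\min\{S,B\}$.

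Section II states the results, Sections III and IV prove the two bounds, and Section V gives examples. The appendices contain a random matrix lemma and the extension to the wider class.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced norm, and $\|v\|_Q^2:=v^\top Qv$. The $b$-th block of $v$ is $v_b\in\mathbb R^{n_b}$. For a finitely supported sequence, $\|a\|_{\ell_2}^2:=\sum_t\|a^t\|^2$. For periodic sequences, the sum is replaced by the average over a period. The symbol $O(\cdot)$ hides universal constants only.

## II. BIG-A Algorithm: Description and Step-Size Limits

We consider BIG-A in the form [1, Eq. (9)], namely

$$x_b^{t+1}=x_b^t-\gamma\sum_{s=1}^S d_{b,s}^t, \tag{2a}$$

$$d_{b,s}^{t+1}=d_{b,s}^t+c_{b,s}^t\big(\nabla_bf_s(x^t)-d_{b,s}^t\big), \tag{2b}$$

where $\gamma>0$ and the *schedule* $c_{b,s}^t\in\{0,1\}$ marks the entries refreshed at time $t$.

**Assumption 2.1:** The function $f$ is radially unbounded and each $f_s$ is differentiable. There are matrices $Q_s\succeq0$ with $\sum_sQ_s\preceq MI$ such that, for all $s,v,x,x'$,

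$$|v^\top(\nabla f_s(x)-\nabla f_s(x'))|\le\|v\|_{Q_s}\|x-x'\|_{Q_s}.\qquad ■$$

This is a form of matrix smoothness (cf. [12], [16]). For $C^2$ components it reads $-Q_s\preceq\nabla^2f_s\preceq Q_s$, so convexity is not required. The setting of [1] corresponds to $Q_s=LI$. For least squares, and for the logistic regression problem in [1], $M$ can be taken equal to the Lipschitz constant of $\nabla f$.

**Assumption 2.2:** For each $(b,s)$ and each $t_0\ge0$, there is $t\in[t_0,t_0+T_{b,s}]$ with $c_{b,s}^t=1$. The $T_{b,s}$ are nonnegative integers. ■

Let $T:=[T_{b,s}]$, with largest entry $T_{\max}$. We define the *core delay*

$$\Theta=\Theta(T):=\max_{\mathcal I,\mathcal J}\ \min\Big\{\min_{b\in\mathcal I}\Big(\sum_{s\in\mathcal J}T_{b,s}^2\Big)^{1/2},\ \min_{s\in\mathcal J}\Big(\sum_{b\in\mathcal I}T_{b,s}^2\Big)^{1/2}\Big\}, \tag{3}$$

where $\mathcal I$ and $\mathcal J$ range over nonempty sets of rows and columns. Note that $T_{\max}\le\Theta\le T_{\max}\sqrt{\min\{S,B\}}$. Let $X$ be the set of stationary points of $f$, and let $f^\star:=\min f$.

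**Theorem 2.3:** Let Assumptions 2.1 and 2.2 hold, and let

$$\gamma\le\frac1{3M(1+\Theta)}.$$

Then, for all $(x^0,d^0)$ and all $(b,s)$,

$$\operatorname{dist}(x^t,X)\to0,\qquad d_{b,s}^t-\nabla_bf_s(x^t)\to0.\qquad ■ \tag{4}$$

With exact initialization, the usual bounds for gradient descent hold unchanged.

**Corollary 2.4:** In Theorem 2.3, let $d^0_{b,s}=\nabla_bf_s(x^0)$ for all $(b,s)$. Then

$$\sum_{t\ge0}\|\nabla f(x^t)\|^2\le\frac2\gamma\big(f(x^0)-f^\star\big).$$

If also $\|\nabla f\|^2\ge2\mu(f-f^\star)$ for some $\mu>0$, then $f(x^t)-f^\star\le(1-\gamma\mu)^t(f(x^0)-f^\star)$. ■

The next result shows that Theorem 2.3 is sharp for each individual table.

**Theorem 2.5:** There is a universal constant $C$ with the following property. Take any table $T$, any block sizes, any $M>0$, and any

$$\gamma\ge\frac{C}{M(1+\Theta)}.$$

Then there are convex quadratic components satisfying Assumption 2.1, whose sum has condition number at most $C$, and a periodic schedule satisfying Assumption 2.2, such that $x^t$ is unbounded for all $(x^0,d^0)$ outside a proper subspace.

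If $\sum_{b,s}1/(T_{b,s}+1)\le1/4$, the schedule can be chosen to refresh at most one entry per iteration. ■

The last condition is nearly necessary, since no admissible one-entry schedule exists when that sum exceeds $1$.

Finally, the fixed matrices $Q_s$ can be dispensed with at a small price.

**Theorem 2.6:** Let Assumption 2.2 hold and let $f$ be radially unbounded. Suppose that every partial sum $\sum_{s\in\mathcal J}f_s$ has an $M$-Lipschitz gradient. Set

$$\kappa:=\min\Big\{\max_b\sqrt{n_b},\ \log_2\log_2\big(4\min\{S,B\}\big)\Big\}.$$

Then (4) holds whenever $\gamma\le c_0/(\kappa M(1+\Theta))$, where $c_0>0$ is universal. ■

Assumption 2.1 implies the hypothesis on partial sums, so Theorem 2.5 applies to this class too. The hypothesis also holds if the $f_s$ are convex and $f$ is $M$-smooth. Indeed, for each partial sum $g$, both $g$ and $\frac M2\|\cdot\|^2-g$ are then convex.

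## III. Proof of Theorem 2.3

Section III-A writes (2) as a feedback loop, Section III-B splits the table, Section III-C bounds the gain of the fast subsystem, and Section III-D closes the loop.

### A. BIG-A as a Feedback Interconnection

Define

$$\Delta^t:=x^{t+1}-x^t,\qquad y_s^t:=\nabla f_s(x^{t+1})-\nabla f_s(x^t),$$

and let $y^t_{b,s}$ be the $b$-th block of $y_s^t$. The errors $\tilde d_{b,s}^t:=\nabla_bf_s(x^t)-d_{b,s}^t$ obey

$$\tilde d_{b,s}^{t+1}=(1-c_{b,s}^t)\tilde d_{b,s}^t+y_{b,s}^t. \tag{5}$$

This is the boundary-layer system of [1], driven by the gradient increments.

For $t<0$, set $c^t_{b,s}=1$, $\Delta^t=0$ and $y_s^t=0$. Define the *age*

$$\tau_{b,s}^t:=t-\max\{j<t: c_{b,s}^j=1\}\in[1,T_{b,s}+1].$$

Solving (5) and substituting in (2a) gives

$$\Delta^t=-\gamma\big(\nabla f(x^t)-e^t-r^t\big),\qquad e_b^t:=\sum_s\sum_{k=1}^{\tau_{b,s}^t}y_{b,s}^{t-k}. \tag{6}$$

Here $r^t$ is the free response of (5), summed over $s$. It vanishes for $t>T_{\max}$, and for all $t$ under exact initialization.

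### B. Peeling the Table

The next lemma is a weighted version of the smallest-last ordering of a graph [17].

**Lemma 3.1:** The pairs $(b,s)$ can be partitioned into sets $\mathcal R$ and $\mathcal C$ such that

$$\sum_{s:(b,s)\in\mathcal R}T_{b,s}^2\le\Theta^2\ \ \text{for all }b,\qquad\sum_{b:(b,s)\in\mathcal C}T_{b,s}^2\le\Theta^2\ \ \text{for all }s.\qquad ■$$

*Proof:* Repeatedly delete a row or column of least norm from the remaining submatrix. By (3), this norm is at most $\Theta$. Put the deleted entries in $\mathcal R$ if they form a row, and in $\mathcal C$ if they form a column. ■

This procedure also computes $\Theta$, as the largest norm deleted. Indeed, the first row or column of an optimal submatrix in (3) to be deleted has norm at least $\Theta$ at that moment.

### C. Gain of the Fast Subsystem

**Lemma 3.2:** Let $Q_s\succeq0$ and $\sum_sQ_s\preceq MI$. Let $\Delta$ and $y_s$ be sequences on $\mathbb Z$ with $|v^\top y_s^t|\le\|v\|_{Q_s}\|\Delta^t\|_{Q_s}$ for all $v,s,t$. Given ages $\tau^t_{b,s}\in[1,T_{b,s}+1]$ and weights $\omega_k\in[0,1]$, set

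$$e_b^t:=\sum_s\sum_{k=1}^{\tau_{b,s}^t}\omega_k\,y_{b,s}^{t-k}.$$

If $\Delta$ is finitely supported, or if all the data have a common period, then

$$\|e\|_{\ell_2}\le M(1+2\Theta)\|\Delta\|_{\ell_2}.\qquad ■$$

*Proof:* By Cauchy–Schwarz, $\|\sum_sy_s^t\|\le M\|\Delta^t\|$. Hence the lag $k=1$, which is present in every entry, contributes at most $M\|\Delta\|_{\ell_2}$. Entry $(b,s)$ has at most $T_{b,s}$ further lags. Let $e_{\mathcal R}$ and $e_{\mathcal C}$ collect these lags for the two sets of Lemma 3.1.

Taking $v=y_s^t$ gives $\|y_s^t\|^2\le M\|\Delta^t\|_{Q_s}^2$, so $\sum_s\|y_s^t\|^2\le M^2\|\Delta^t\|^2$. Therefore

$$\|e_{\mathcal R}\|_{\ell_2}^2\le\sum_b\Big(\sum_{s:(b,s)\in\mathcal R}T_{b,s}\|y_{b,s}\|_{\ell_2}\Big)^2\le\Theta^2\sum_{b,s}\|y_{b,s}\|_{\ell_2}^2\le\Theta^2M^2\|\Delta\|_{\ell_2}^2. \tag{7}$$

For $e_{\mathcal C}$ we use duality. Take a test sequence $v$, and let $v_{[b]}$ be $v$ with all blocks except the $b$-th set to zero. Then

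$$\begin{aligned}\langle v,e_{\mathcal C}\rangle&\le\sum_{(b,s)\in\mathcal C}T_{b,s}\,\|Q_s^{1/2}v_{[b]}\|_{\ell_2}\|Q_s^{1/2}\Delta\|_{\ell_2}\\&\le\Big(\sum_{b,s}\|Q_s^{1/2}v_{[b]}\|_{\ell_2}^2\Big)^{1/2}\Big(\Theta^2\sum_s\|Q_s^{1/2}\Delta\|_{\ell_2}^2\Big)^{1/2}\\&\le M\Theta\,\|v\|_{\ell_2}\|\Delta\|_{\ell_2}.\end{aligned}$$

Adding the three bounds proves the claim. ■

### D. Closing the Loop

Let $\Lambda:=M(1+\Theta)$ and $F^t:=f(x^t)-f^\star$. Then $\gamma\Lambda\le1/3$ and $1-\gamma M\ge2/3$. Since $f$ is $M$-smooth, (6) and polarization give the standard inequality (cf. [18])

$$F^{t+1}\le F^t-\frac\gamma2\|\nabla f(x^t)\|^2-\frac{1-\gamma M}{2\gamma}\|\Delta^t\|^2+\frac\gamma2\|e^t+r^t\|^2. \tag{8}$$

Since $e$ depends causally on $y$, Lemma 3.2 applied to truncated inputs yields

$$\sum_{t\le t_1}\|e^t\|^2\le4\Lambda^2\sum_{t\le t_1}\|\Delta^t\|^2\qquad\text{for all }t_1. \tag{9}$$

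Sum (8) over $0\le t\le t_1$, using $\|e+r\|^2\le\frac54\|e\|^2+5\|r\|^2$ and $5\gamma^2\Lambda^2\le5/9$. We obtain

$$F^{t_1+1}+\frac\gamma2\sum_{t=0}^{t_1}\|\nabla f(x^t)\|^2+\frac1{18\gamma}\sum_{t=0}^{t_1}\|\Delta^t\|^2\le F^0+\frac{5\gamma}2\sum_{t=0}^{T_{\max}}\|r^t\|^2. \tag{10}$$

Thus $x^t$ is bounded and $\nabla f(x^t)\to0$, which gives $\operatorname{dist}(x^t,X)\to0$. Also $\Delta^t\to0$, so $y_s^t\to0$ and $\tilde d^t_{b,s}\to0$. This proves Theorem 2.3.

The first claim of Corollary 2.4 is (10) with $r=0$. For the second, note that $\mu\le M$ and set $\lambda:=(1-\gamma\mu)^{-1/2}$. Bernoulli's inequality gives $\lambda^{2(T_{\max}+1)}\le3/2$. Apply Lemma 3.2 to the truncations of $\lambda^t\Delta^t$ and $\lambda^ty_s^t$, with $\omega_k=\lambda^{k-T_{\max}-1}$, to get

$$\sum_{t\le t_1}\lambda^{2t}\|e^t\|^2\le6\Lambda^2\sum_{t\le t_1}\lambda^{2t}\|\Delta^t\|^2.$$

In (8), the first two terms on the right sum to at most $\lambda^{-2}F^t$. Multiply (8) by $\lambda^{2t+2}$ and sum. Since $6\gamma^2\Lambda^2\le2/3$, we obtain $\lambda^{2t_1+2}F^{t_1+1}\le F^0$. ■

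## IV. Proof of Theorem 2.5

The mechanism is as follows. One coordinate moves downhill, stale entries convert its velocity into a larger motion of the other coordinates, and the cost is arranged so that this second motion goes uphill. Section IV-A introduces the schedules, Sections IV-B and IV-C choose the schedule and the cost, and Section IV-D exhibits a growing solution.

Throughout, $\varepsilon\in(0,1/2)$ is a sufficiently small universal constant and $C:=20/\varepsilon^3$. The constants hidden in $O(\cdot)$ do not depend on $\varepsilon$. For quadratic costs, (2) is linear, so it suffices to find one unbounded trajectory.

### A. Dyadic Schedules

Let $P_{b,s}$ be the largest power of two not exceeding $T_{b,s}+1$, and let $N:=\max P_{b,s}$. Give each entry an offset $o_{b,s}$. A *slow* entry is refreshed at the times $t\equiv o_{b,s}$ modulo $P_{b,s}$. A *fast* entry is refreshed at the times $t\equiv o_{b,s}$ modulo $\max\{P_{b,s}/2,1\}$. Every choice of modes gives an $N$-periodic schedule on $\mathbb Z$ that satisfies Assumption 2.2, with ages at most $N$.

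The offsets play no role in the estimates below. If $\sum1/(T_{b,s}+1)\le1/4$, then $\sum2/P_{b,s}\le1$. Assigning residue classes in increasing order of modulus then makes the fast classes pairwise disjoint. This gives the last claim of the theorem.

Suppose first that $\Theta<\varepsilon^{-3}(T_{\max}+1)$. Then $1+\Theta\le4N/\varepsilon^3$, so $\gamma M\ge g:=5/N$. Choose $(b,s)$ with $P_{b,s}=N$, and make all entries slow. Take $f_s=\frac g{2\gamma}\|x\|^2$ and all other components zero. The values $\xi_k$ of a coordinate of $x_b$ at the refresh times of $(b,s)$ satisfy

$$\xi_{k+1}=\big(1-g(N-1)\big)\xi_k-g\,\xi_{k-1}.$$

If both characteristic roots lay in the closed unit disk, then $g\le1$ and $g(N-1)\le3$, contradicting $gN=5$. Hence there is an unbounded trajectory.

From now on, assume $\Theta\ge\varepsilon^{-3}(T_{\max}+1)$, and set

$$\rho:=\frac1{\varepsilon^2\Theta},\qquad\lambda_0:=1+\rho.$$

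Then

$$\rho N\le\varepsilon,\qquad\lambda_0^{-N}\ge\tfrac12,\qquad\gamma M\ge4\rho. \tag{11}$$

### B. Choice of the Schedule

Let $m_{b,s}$ be the time average of $\sum_{k=1}^{\tau^t_{b,s}}\lambda_0^{-k}$, a discounted mean age.

**Lemma 4.1:** There are unit vectors $u\in\mathbb R^B$ and $\beta\in\mathbb R^S$, a matrix $Z\in\mathbb R^{B\times S}$ with $\|Z\|\le1$, and a choice of modes such that

$$\Gamma:=\sum_{b,s}u_b\beta_sZ_{b,s}m_{b,s}\ge\Theta/320.$$

Moreover, for some index $b_0$, both $u_{b_0}$ and row $b_0$ of $Z$ vanish. ■

*Proof:* Take an optimal submatrix in (3) and remove one of its rows, $b_0$. Since $\Theta^2-T_{\max}^2\ge\Theta^2/4$, the remaining submatrix is nonempty, and its row norms $p_b$ and column norms $q_s$ are all at least $\Theta/2$. Let $\Phi$ be its Frobenius norm. On this submatrix define

$$u_b:=\frac{p_b}\Phi,\qquad\beta_s:=\frac{q_s}\Phi,\qquad a_{b,s}:=\frac{T_{b,s}}{\max\{p_b,q_s\}}.$$

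Then $u$ and $\beta$ are unit vectors, all rows and columns of $a$ have norm at most one, and

$$\sum_{b,s} u_b\beta_sa_{b,s}T_{b,s}=\frac1{\Phi^2}\sum_{b,s} T_{b,s}^2\min\{p_b,q_s\}\ge\frac\Theta2. \tag{12}$$

Let $Z$ be the random contraction that Lemma A.1 associates with $a$. Extend $u$, $\beta$ and $Z$ by zeros. Make entry $(b,s)$ slow if $Z_{b,s}>0$, and fast otherwise.

An entry of period $P$ has discounted mean age

$$m(P)=\sum_{k\ge1}\lambda_0^{-k}\Big(1-\frac{k-1}P\Big)_+.$$

Each coefficient is nondecreasing in $P$, and the undiscounted sum is $(P+1)/2$. For $P=P_{b,s}\ge2$, (11) therefore gives

$$m(P)-m(P/2)\ge P/8\ge T_{b,s}/16.$$

If $P_{b,s}=1$, the two modes coincide and $T_{b,s}=0$.

Lemma A.1 gives $\mathbb EZ_{b,s}=0$ and $\mathbb E(Z_{b,s})_+\ge a_{b,s}/10$. Hence $\mathbb E[Z_{b,s}m_{b,s}]\ge a_{b,s}T_{b,s}/160$. By (12), $\mathbb E\Gamma\ge\Theta/320$, so some realization has the required property. ■

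### C. Choice of the Cost

Identify $\mathbb R^B$ with the subspace of $\mathbb R^n$ spanned by the first coordinate of each block. Let $z_s$ be the $s$-th column of $Z$, and let $\iota$ be the $b_0$-th unit vector. Set

$$w:=\iota-u,\qquad h_s:=\beta_s\iota+\varepsilon z_s,\qquad\alpha:=\frac4{\varepsilon\Gamma},$$

$$K_s:=\alpha h_sh_s^\top+\frac\rho S\big(ww^\top+\varepsilon I\big),\qquad f_s(x):=\frac1{2\gamma}x^\top K_sx.$$

We have $\|w\|^2=2$ and $\sum_sh_sh_s^\top\preceq4I$. Also $\alpha=O(1/(\varepsilon\Theta))=O(\varepsilon\rho)$. Thus $K:=\sum_sK_s$ satisfies

$$\|K/\rho-ww^\top\|=O(\varepsilon),\qquad\varepsilon\rho I\preceq K\preceq4\rho I. \tag{13}$$

By (11), Assumption 2.1 holds with $Q_s=K_s/\gamma$. The condition number of $f$ is at most $4/\varepsilon$.

### D. A Growing Solution

Let $\mathcal P$ be the finite-dimensional space of $N$-periodic sequences in $\mathbb R^n$. We identify vectors with constant sequences. For $\lambda>1$ and matrices $H_1,\dots,H_S$, define operators on $\mathcal P$ by

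$$(\mathcal E_\lambda[H_s]\eta)_b^t:=\sum_s\sum_{k=1}^{\tau_{b,s}^t}\lambda^{-k}(H_s\eta^{t-k})_b,\qquad(\mathcal A_\lambda\eta)^t:=(\lambda-1)\sum_{k\ge1}\lambda^{-k}\eta^{t-k},$$

$$\mathcal L_\lambda:=I-\mathcal E_\lambda[K_s]+\frac1{\lambda-1}K\mathcal A_\lambda.$$

Suppose that $\mathcal L_\lambda\eta=0$ with $\eta\neq0$. Put

$$x^t:=\sum_{j<t}\lambda^j\eta^j=\frac{\lambda^t}{\lambda-1}(\mathcal A_\lambda\eta)^t,\qquad d_{b,s}^t:=\nabla_bf_s\big(x^{t-\tau_{b,s}^t}\big).$$

Then (2b) holds by the definition of the ages. Equation (2a) holds because

$$-\gamma\sum_sd_{b,s}^t=-(Kx^t)_b+\lambda^t(\mathcal E_\lambda[K_s]\eta)_b^t=\lambda^t\eta_b^t.$$

This trajectory is unbounded. Since $\mathcal L_\lambda$ is continuous in $\lambda$ and tends to $I$ as $\lambda\to\infty$, the next lemma provides such a pair $(\lambda,\eta)$ and completes the proof of Theorem 2.5.

**Lemma 4.2:** If $\varepsilon$ is small enough, then $\det\mathcal L_{\lambda_0}<0$. ■

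*Proof:* We omit the subscript $\lambda_0$. Write

$$K_s=\alpha\varepsilon\,\beta_sz_s\iota^\top+\alpha\varepsilon^2z_sz_s^\top+\alpha\beta_s\iota h_s^\top+\frac\rho S(ww^\top+\varepsilon I),$$

and consider the four corresponding parts of $\mathcal E[K_s]$.

1. Let $\mathcal N:=\alpha\varepsilon\,\mathcal E[\beta_sz_s\iota^\top]$. Apply Lemma 3.2 with the matrices $z_sz_s^\top+\beta_s^2\iota\iota^\top$. Their sum is at most $I$ because $z_s\perp\iota$. Hence $\|\mathcal N\|\le\alpha\varepsilon(1+2\Theta)=O(1)$.
2. By the same lemma, the second part has norm at most $\alpha\varepsilon^2(1+2\Theta)=O(\varepsilon)$.
3. The third part has at most $N$ lags, and $\sum_s|\beta_sh_s^\top v|\le2\|v\|$ for all $v$. Its norm is at most $2\alpha N=O(\varepsilon)$.
4. At each lag, the fourth part applies $\rho(ww^\top+\varepsilon I)$ and multiplies each block by a number in $[0,1]$. Its norm is at most $3\rho N=O(\varepsilon)$.

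Let $\Pi$ be the projection onto constant sequences. The operator $\mathcal A$ fixes constants. It multiplies the harmonic of frequency $\vartheta=2\pi j/N$, $0<j<N$, by $\rho/(\lambda_0e^{i\vartheta}-1)$. Since $|\lambda_0e^{i\vartheta}-1|\ge|e^{i\vartheta}-1|\ge4/N$, we have $\|\mathcal A-\Pi\|\le\varepsilon$. Together with (13), these bounds give

$$\|\mathcal L-\mathcal L_*\|=O(\varepsilon),\qquad\mathcal L_*:=I-\mathcal N+w\langle w,\cdot\rangle. \tag{14}$$

The operator $\mathcal N$ reads only block $b_0$ and writes only to other blocks. Thus $\mathcal N^2=0$, so $\det(I-\mathcal N)=1$ and $(I-\mathcal N)^{-1}=I+\mathcal N$. Moreover, $\langle w,\mathcal Nw\rangle=-\alpha\varepsilon\Gamma=-4$. The rank-one determinant formula gives

$$\det\mathcal L_*=1+\langle w,(I+\mathcal N)w\rangle=1+2-4=-1.$$

The Sherman–Morrison formula then gives $\|\mathcal L_*^{-1}\|=O(1)$. By (14), for small $\varepsilon$ every operator on the segment from $\mathcal L_*$ to $\mathcal L$ is invertible. Hence $\det\mathcal L<0$. ■

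## V. Examples

*One row or one column.* If $S=1$ or $B=1$, then $\Theta=T_{\max}$. This is why the maximum delay is the right worst-case parameter, for given $M$, when a method is only block-wise or only incremental.

*Two speeds.* Let the entries of $T$ be $0$ or $T_0$, and view the nonzero ones as the edges of a bipartite graph. Then $\Theta=T_0\sqrt D$, where $D$ is the degeneracy of the graph, i.e., the largest minimum degree of a subgraph. Slow entries forming a forest, such as a full row together with a full column, cost no more than one slow entry, up to a constant.

*The same deadlines in different places.* Let $S=B=k^2$, with $k^2$ entries equal to $T_0\ge1$ and the rest zero. Placing them on the diagonal gives $\Theta=T_0$. Placing them in a $k\times k$ square gives $\Theta=T_0\sqrt k$. Thus no function of the list of deadlines, such as a maximum, moment or quantile, determines the limit.

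*Many time scales.* Let $S=B=k\ge2$ and $T_0\ge\sqrt k$. Take the circulant table with first row $\lfloor T_0/\sqrt j\rfloor$, $j=1,\dots,k$. All rows and columns have the same norm, so $\Theta$ is of order $T_0\sqrt{\log k}$. Yet every two-speed table dominated by this one has core delay at most $T_0$. Different time scales can therefore combine to lower the limit beyond what any single scale explains.

## VI. Conclusions

We determined the worst-case step-size limit of BIG-A for every table of refresh deadlines, up to universal constants. It is governed by the core delay, which a greedy peeling computes. The constant in Theorem 2.5 is large and has not been optimized, and a particular problem or schedule may tolerate larger steps. We do not know whether the factor $\kappa$ in Theorem 2.6 is necessary.

## Appendix

### A. Contractions with Large Entries

The following is an averaged form of results in [13], [14]. We include a direct proof.

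**Lemma A.1:** Let $a$ be a nonnegative matrix whose rows and columns have norm at most one. There is a random matrix $Z$, distributed as $-Z$, with $\|Z\|\le1$ and $\mathbb E|Z_{b,s}|\ge a_{b,s}/5$ for all $(b,s)$. ■

*Proof:* Let $A_{b,s}:=a_{b,s}\xi_{b,s}$, with $\xi_{b,s}$ independent and uniform on $[-1,1]$. Set

$$R:=(I+A^\top A/4)^{-1},\qquad R':=(I+AA^\top/4)^{-1},\qquad Z:=AR.$$

Then $Z$ is odd in $A$, and its singular values have the form $\sigma/(1+\sigma^2/4)\le1$. Differentiation gives

$$dZ=R'\,dA\,R-\tfrac14Z\,dA^\top Z.$$

Fix $(b,s)$, and let $U:=(AA^\top)_{b,b}$ and $V:=(A^\top A)_{s,s}$. Both have mean at most $1/3$. We have

$$1-U/4\le R'_{b,b}\le1,\qquad1-V/4\le R_{s,s}\le1,\qquad Z_{b,s}^2\le(ZZ^\top)_{b,b}\le U.$$

Using $R'_{b,b}R_{s,s}\ge R'_{b,b}+R_{s,s}-1$, we get

$$\frac{\partial Z_{b,s}}{\partial A_{b,s}}=R'_{b,b}R_{s,s}-\tfrac14Z_{b,s}^2\ge1-\frac{2U+V}4.$$

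Integration by parts gives $\mathbb E[\xi\varphi(\xi)]=\frac12\mathbb E[(1-\xi^2)\varphi'(\xi)]$ for smooth $\varphi$. Therefore

$$\mathbb E|Z_{b,s}|\ge\mathbb E[\xi_{b,s}Z_{b,s}]\ge\frac{a_{b,s}}2\Big(\frac23-\frac14\Big)\ge\frac{a_{b,s}}5.\qquad ■$$

### B. Proof of Theorem 2.6

It suffices to prove (9) for some $\Lambda\ge M$ with $\Lambda=O(\kappa M(1+\Theta))$, since the derivation of (10) and (4) is then unchanged. By causality, we may take $\Delta$ and $y$ finitely supported. We use two classical results.

- *Little Grothendieck theorem* [19, Sec. 5]. Let $y_s$ be Euclidean vectors with $\|\sum_s\theta_sy_s\|\le D$ whenever all $|\theta_s|\le1$. Then there are $\nu_s\ge0$ with $\sum_s\nu_s\le\frac\pi2D^2$ such that $\|\sum_s\theta_sy_s\|^2\le\sum_s\nu_s\theta_s^2$ for all real $\theta$.
- *Maximal inequality* [20]. For a scalar sequence $v$, the sequence $j\mapsto\sup_{r\ge1}\frac1r\sum_{i=1}^r|v^{j+i}|$ has $\ell_2$ norm at most $2\|v\|_{\ell_2}$.

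A signed sum of components is a difference of two partial sums. Thus the first result applies at each time $j$ with $D=2M\|\Delta^j\|$, and gives

$$\Big\|\sum_s\theta_sy_s^j\Big\|^2\le\sum_s\nu_s^j\theta_s^2,\qquad\sum_s\nu_s^j\le2\pi M^2\|\Delta^j\|^2. \tag{15}$$

Split $e$ as in Lemma 3.2. The first lag contributes at most $M\|\Delta\|_{\ell_2}$. Since $\|y_s^j\|^2\le\nu_s^j$, the argument of (7) gives $\|e_{\mathcal R}\|_{\ell_2}=O(M\Theta)\|\Delta\|_{\ell_2}$.

For $e_{\mathcal C}$, fix $b$ and let $s$ range over the indices with $(b,s)\in\mathcal C$. Set $\sigma_b^2:=\sum_{j,s}T_{b,s}^2\nu_s^j$. Lemma 3.1 and (15) give $\sum_b\sigma_b^2=O(M^2\Theta^2)\|\Delta\|_{\ell_2}^2$. It is therefore enough to show

$$\|e_{\mathcal C,b}\|_{\ell_2}=O(\kappa)\,\sigma_b. \tag{16}$$

The increment $y_{b,s}^j$ enters $e^t_{\mathcal C,b}$ exactly for $j+2\le t\le j+1+r(j,s)$, where $0\le r(j,s)\le T_{b,s}$. For a test sequence $v$ in $\mathbb R^{n_b}$, put $(V_rv)^j:=\sum_{i=1}^rv^{j+1+i}$. Then

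$$\langle v,e_{\mathcal C,b}\rangle=\sum_{j,s}\big\langle(V_{r(j,s)}v)^j,\,y_{b,s}^j\big\rangle. \tag{17}$$

*Bound in terms of the block size.* If $n_b=1$, apply (15) with $\theta_s=(V_{r(j,s)}v)^j$. Cauchy–Schwarz in $j$ and the maximal inequality bound (17) by $2\|v\|_{\ell_2}\sigma_b$. Applying this to each coordinate gives $\|e_{\mathcal C,b}\|_{\ell_2}\le2\sqrt{n_b}\,\sigma_b$ in general.

*Bound independent of the block size.* We first adjust the splitting. Move to $\mathcal R$ all pairs with $T_{b,s}\le\Theta/\sqrt S$. For pairs remaining in $\mathcal C$, replace $T_{b,s}$ by the least power of two that is at least $\max\{T_{b,s},\Theta/\sqrt B\}$. The bounds of Lemma 3.1 persist with $8\Theta^2$ in place of $\Theta^2$, so the reduction to (16) remains valid. On $\mathcal C$ we now have $T_{b,s}=2^m$ with $m_0\le m\le m_0+\bar m$, for some $m_0\ge0$ and $\bar m\le1+\frac12\log_2\min\{S,B\}$.

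We use the following observation. Let $W_i$ be finitely many linear maps on sequences with $\sum_i\|W_iv\|_{\ell_2}^2\le D^2\|v\|_{\ell_2}^2$. For any indices $i(j,s)$ and coefficients $|\theta_s^j|\le T_{b,s}$,

$$\Big|\sum_{j,s}\theta_s^j\big\langle(W_{i(j,s)}v)^j,\,y_{b,s}^j\big\rangle\Big|\le D\|v\|_{\ell_2}\sigma_b. \tag{18}$$

To see this, group the indices $s$ by the value of $i(j,s)$, apply (15) within each group, and use Cauchy–Schwarz over $(i,j)$.

Define the averages $A_m:=2^{-m}V_{2^m}$ and the Haar filters $H_m:=A_{m-1}-A_m$. For $0<|\vartheta|\le\pi$, the symbol of $H_m$ satisfies

$$|\hat H_m(\vartheta)|=|\hat A_{m-1}(\vartheta)|\,|\sin(2^{m-2}\vartheta)|\le\min\Big\{2^{m-2}|\vartheta|,\ \frac\pi{2^{m-1}|\vartheta|}\Big\}.$$

Hence $\sum_m|\hat H_m(\vartheta)|=O(1)$. By Parseval's identity, any disjoint index sets $\mathcal M_i$ satisfy

$$\sum_i\Big\|\sum_{m\in\mathcal M_i}H_mv\Big\|_{\ell_2}^2=O(1)\|v\|_{\ell_2}^2. \tag{19}$$

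For $r\le2^m$, expand the indicator of $\{1,\dots,r\}$ in the Haar basis of $\{1,\dots,2^m\}$. At most one coefficient per scale is nonzero, so

$$V_r=rA_m+\sum_{q=0}^{m-1}\theta_qH_{m-q}^{(i_q)},\qquad|\theta_q|\le2^{m-q},\quad0\le i_q<2^q,$$

where $H_l^{(i)}$ is $H_l$ shifted by $i2^l$. Insert this expansion in (17).

For fixed $q$, (19) shows that the family $\{H_l^{(i)}:l\le m_0+\bar m,\ i<2^q\}$ has $D=O(2^{q/2})$. Its coefficients are at most $2^{-q}T_{b,s}$. By (18), these terms contribute $O(2^{-q/2})\|v\|_{\ell_2}\sigma_b$, which is summable in $q$.

It remains to treat

$$rA_m=rA_{m_0}-r\sum_{m_0<l\le m}H_l.$$

The first term is covered by (18) with $D=1$. For the second, we use the Rademacher–Menshov decomposition. The binary expansion of $m-m_0$ splits $(m_0,m]$ into intervals of the form $(m_0+i2^p,\,m_0+(i+1)2^p]$, at most one for each $p$. For fixed $p$, the intervals of this form are disjoint, so (18) and (19) give a contribution $O(1)\|v\|_{\ell_2}\sigma_b$.

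There are $O(\log_2\log_2(4\min\{S,B\}))$ values of $p$. Taking the better of the two bounds proves (16), and hence the theorem. ■

## References

[1] G. Carnevale, I. Notarnicola, and G. Notarstefano, "Nonconvex big-data optimization via system theory: a block-wise incremental gradient method."

[2] D. Blatt, A. O. Hero, and H. Gauchman, "A convergent incremental gradient method with a constant step size," *SIAM J. Optim.*, vol. 18, 2007.

[3] P. Tseng and S. Yun, "Incrementally updated gradient methods for constrained and regularized optimization," *J. Optim. Theory Appl.*, vol. 160, 2014.

[4] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, "On the convergence rate of incremental aggregated gradient algorithms," *SIAM J. Optim.*, vol. 27, 2017.

[5] T. Sun, Y. Sun, D. Li, and Q. Liao, "General proximal incremental aggregated gradient algorithms: Better and novel results under general scheme," arXiv:1910.05093.

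[6] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," arXiv:2109.04522.

[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[8] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," arXiv:2106.11879.

[9] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

[10] Y. Xu and W. Yin, "Block stochastic gradient iteration for convex and nonconvex optimization," arXiv:1408.2597.

[11] F. Hanzely and P. Richtárik, "One method to rule them all: Variance reduction for data, parameters and many new methods," arXiv preprint, 2019.

[12] X. Cai, C. Song, S. J. Wright, and J. Diakonikolas, "Cyclic block coordinate descent with variance reduction for composite nonconvex optimization," in *ICML*, 2023.

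[13] N. Th. Varopoulos, "Tensor algebras over discrete spaces," *J. Funct. Anal.*, vol. 3, 1969.

[14] F. Lust-Piquard, "On the coefficient problem: a version of the Kahane–Katznelson–de Leeuw theorem for spaces of matrices," *J. Funct. Anal.*, vol. 149, 1997.

[15] K. R. Davidson and A. P. Donsig, "Norms of Schur multipliers," *Illinois J. Math.*, vol. 51, 2007.

[16] M. Safaryan, F. Hanzely, and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," in *NeurIPS*, 2021.

[17] D. W. Matula and L. L. Beck, "Smallest-last ordering and clustering and graph coloring algorithms," *J. ACM*, vol. 30, 1983.

[18] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *ICML*, 2021.

[19] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

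[20] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, vol. 54, 1930.
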